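# Limit Sets of Central Trajectories in Infinite-Dimensional Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all possible limit sets of the logarithmic central trajectory for a convex quadratic problem with $m$ convex quadratic constraints in a Hilbert space. The feasible set is assumed to be bounded and to contain a strictly feasible point. The weak limit points of the trajectory and of its multipliers are weighted analytic centers of the primal and dual optimal sets. The weights are at least $1$, and their total excess is at most half the number of constraints that violate strict complementarity. The weight vectors form a continuum, and every continuum obeying these restrictions occurs. It follows that the trajectory converges in norm if $m=1$, and weakly, but not always in norm, if $m=2$. For $m\ge3$ its weak limit sets are, up to homeomorphism, exactly the continua in $\mathbb R^{m-2}$. We also give a singular LQ problem for which no self-concordant barrier yields convergence in norm.

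**Key Words.** Central trajectory, Quadratic constraints, Analytic center, Weak convergence, Singular control problems.

**AMS Classification.** 90C20, 90C48, 90C51, 49N10.

## 1. Introduction

Faybusovich and Moore [5] carried the path-following method of Nesterov and Nemirovsky [12] over to convex quadratic problems with finitely many quadratic constraints in a Hilbert space. Among their goals they name the convergence of the central trajectory $x(\beta)$ to an optimal solution. What they prove is the convergence of the cost [5, Corollary 2.5], which is all that their complexity estimates require. In this paper we ask where the trajectory itself goes.

In finite dimension the answer is classical. The trajectory converges to the analytic center of the optimal set under strict complementarity (McLinden [10]). The same holds without strict complementarity when the data are convex analytic functions (Monteiro and Zhou [11]), and this covers quadratic problems. In semidefinite programming the limit exists but can differ from the analytic center [8]. The divergent trajectories of Gilbert, Gonzaga, and Karas [6] and of Bolte and Pauwels [3] rely on specially constructed cost functions or barriers. Barrier methods in function spaces are studied, for example, in [1] and [9]. To our knowledge, the limit sets in the setting of [5] have not been described.

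We describe them completely under the standing assumptions of [5], namely boundedness and strict feasibility. In a Hilbert space a weakly vanishing part of $x(\beta)$ can use up a fixed share of the slack of a constraint. In the limit, that constraint acts as if its logarithm carried a weight greater than $1$. In Section 2 we show that the total excess of the weights is at most $\ell/2$, where $\ell$ is the number of constraints violating strict complementarity. We also show that the weight vectors form a continuum, that is, a nonempty compact connected set. In Section 3 we prove that there are no other restrictions. In particular, three quadratic constraints suffice to destroy weak convergence, while two do not.

Section 4 treats a family of examples that includes singular LQ problems. In this family, weak convergence is equivalent to the regular variation of one scalar function. For a chain of integrators the weak limit exists, but it differs from the limit obtained by Galerkin approximation. For the same problem, the central trajectory of every self-concordant barrier stays away from the optimal set in norm.

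## 2. Duality, Central Trajectories, and Weighted Centers

Let $H$ be a real Hilbert space and let
$$q_i(x)=\tfrac12\langle x,Q_ix\rangle+\langle a_i,x\rangle+b_i,\qquad i=0,1,\dots,m,$$
where the $Q_i$ are bounded, self-adjoint, and nonnegative definite. Consider the problem
$$q_0(x)\to\min,\qquad q_i(x)\le0,\quad i=1,\dots,m. \tag{1}$$
The additional constraint $x\in x_0+X$ of [5] is absorbed by translating and taking $X$ as the Hilbert space. *Throughout the paper the feasible set $P$ is bounded and contains a point $x^\circ$ with $q_i(x^\circ)<0$ for $i=1,\dots,m$.*

Put $D_i(h)=\frac12\langle h,Q_ih\rangle$, so that
$$q_i(x+h)=q_i(x)+\langle\nabla q_i(x),h\rangle+D_i(h). \tag{2}$$

**Lemma 2.1.** *There is $c>0$ such that $\sum_{i=1}^m\big(D_i(h)+\langle a_i,h\rangle^2\big)\ge c\|h\|^2$ for all $h\in H$.*

*Proof.* Otherwise there are unit vectors $h_n$ with $Q_ih_n\to0$ and $\langle a_i,h_n\rangle\to0$ for all $i\geq 1$. Then $q_i(x^\circ+th_n)\to q_i(x^\circ)<0$ for every $t$, so $P$ is unbounded. $\square$

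Since $\langle Q_ix,h\rangle^2\le4D_i(x)D_i(h)$, the lemma remains true with $\nabla q_i(x)$ in place of $a_i$ and with $c$ depending on $x$. Hence
$$f_\beta(x)=\beta q_0(x)-\sum_{i=1}^m\ln(-q_i(x))$$
has a coercive Hessian at each strictly feasible point. By [5, Proposition 2.2 and Corollary 2.1], it has a unique minimizer $x(\beta)$, which depends smoothly on $\beta>0$. Set
$$s_i(\beta)=-q_i(x(\beta)),\qquad \lambda_i(\beta)=\frac1{\beta s_i(\beta)}.$$
We often omit the argument $\beta$. The point $x=x(\beta)$ is characterized by
$$\beta\nabla q_0(x)+\sum_{i=1}^m\frac{\nabla q_i(x)}{s_i}=0. \tag{3}$$

The optimal set $S$ of (1) is nonempty by weak compactness. Let $\Lambda$ be the set of Lagrange multipliers, that is, of vectors $\lambda\ge0$ with
$$\nabla q_0(x^*)+\sum_i\lambda_i\nabla q_i(x^*)=0,\qquad \lambda_iq_i(x^*)=0\quad(i=1,\dots,m).$$
This set does not depend on $x^*\in S$. By strict feasibility it is nonempty and compact. Split $\{1,\dots,m\}$ into
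$$I=\{i: q_i(x)<0\text{ for some }x\in S\},\qquad B=\{i:\lambda_i>0\text{ for some }\lambda\in\Lambda\},$$
and the set $Z$ of the remaining indices. Put $N=I\cup B$ and $\ell=|Z|$. Strict complementarity means that $\ell=0$.

Fix $\hat x\in S$ with $q_i(\hat x)<0$ for all $i\in I$. If $q_j$ is constant on a segment with direction $h$, then $Q_jh=0$ and $\langle a_j,h\rangle=0$ by (2). Therefore
$$S=\{x\in\hat x+V: q_i(x)\le0,\ i\in I\},$$
where
$$V=\{h: Q_jh=0,\ \langle a_j,h\rangle=0\ \text{ for all } j\in\{0\}\cup B\cup Z\}.$$

For a positive vector $w\in\mathbb R^N$ define the weighted analytic centers
$$x^w=\operatorname*{argmax}_{x\in S}\sum_{i\in I}w_i\ln(-q_i(x)),\qquad \lambda^w=\operatorname*{argmax}_{\lambda\in\Lambda}\sum_{i\in B}w_i\ln\lambda_i .$$
Both exist and are unique. For $x^w$ this follows from weak compactness and Lemma 2.1, which makes the negative Hessian coercive on $V$. (If $I=\emptyset$, then $V=\{0\}$.) By the implicit function theorem, $x^w$ is norm continuous in $w$. The usual analytic centers correspond to $w=(1,\dots,1)$.

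We start with a quadratic version of an identity that is familiar in linear programming (cf. [7]).

**Proposition 2.1.** *Let $x^*\in S$, $\lambda^*\in\Lambda$, $s_i^*=-q_i(x^*)$, and $e=x(\beta)-x^*$. Then*
$$\sum_{i=1}^m\frac{s_i^*}{s_i}+\sum_{i=1}^m\frac{\lambda_i^*}{\lambda_i}+2\beta D_0(e)+\sum_{i=1}^m\Big(1+\frac{\lambda_i^*}{\lambda_i}\Big)\frac{D_i(e)}{s_i}=m. \tag{4}$$

*Proof.* By (2), $\langle\nabla q_i(x),e\rangle=q_i(x)-q_i(x^*)+D_i(e)$. Taking the scalar product of (3) with $e$ gives
$$\beta\big(q_0(x)-q_0(x^*)+D_0(e)\big)+\sum_{i=1}^m\frac{s_i^*+D_i(e)}{s_i}=m. \tag{5}$$
Expanding $q_0+\sum\lambda_i^*q_i$ at its stationary point $x^*$, we obtain
$$q_0(x)-q_0(x^*)=D_0(e)+\sum_i\lambda_i^*\big(s_i+D_i(e)\big).$$
Substitute this in (5) and use $\beta s_i=1/\lambda_i$. $\square$

**Corollary 2.1.** *Every weak limit point of $x(\beta)$, $\beta\to\infty$, belongs to $S$. For $\beta\ge1$ the vector $\lambda(\beta)$ is bounded, and there is $R\geq 1$ such that*
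$$R^{-1}\le s_i(\beta)\le R\quad(i\in I),\qquad R^{-1}\le\lambda_i(\beta)\le R\quad(i\in B). \tag{6}$$

*Proof.* By (5), $q_0(x(\beta))-q_0(x^*)\le m/\beta$. Weak lower semicontinuity gives the first claim. By (4), $s_i\ge s_i^*/m$ and $\lambda_i\ge\lambda_i^*/m$. The $s_i$ are bounded above because $P$ is bounded. Finally, (3) and convexity give
$$q_0(x^\circ)+\sum_i\lambda_iq_i(x^\circ)\ge q_0(x(\beta))-m/\beta,$$
which bounds $\lambda(\beta)$. $\square$

Call a sequence $\beta_n\to\infty$ *settled* if $x(\beta_n)$ converges weakly to some $\bar x$, the vectors $\lambda(\beta_n)$ converge to some $\bar\lambda$, and the limits
$$w_i=1+\lim_{n\to\infty}\frac{D_i(x(\beta_n)-\bar x)}{s_i(\beta_n)},\qquad i\in N, \tag{7}$$
exist. By (4) and Corollary 2.1, every sequence tending to infinity has a settled subsequence. The set $W$ of all vectors (7) will be called the *weight set* of the problem. Let
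$$\Delta_\ell=\Big\{w\in\mathbb R^N:\ w_i\ge1,\ \ \sum_{i\in N}(w_i-1)\le\frac\ell2\Big\}.$$

**Proposition 2.2.** *For a settled sequence we have $w\in\Delta_\ell$, $\bar x=x^w$, and $\bar\lambda=\lambda^w$. Along this sequence $e=x(\beta)-\bar x$ satisfies*
$$2\beta D_0(e)+2\sum_{i\in N}\frac{D_i(e)}{s_i}+\sum_{i\in Z}\frac{D_i(e)}{s_i}\to\ell. \tag{8}$$
*Moreover, $\|e\|\to0$ if and only if $w_i=1$ for all $i\in I$.*

*Proof.* The maps $\nabla q_i$ are weakly continuous. Dividing (3) by $\beta$, we get $\nabla q_0(\bar x)+\sum\bar\lambda_i\nabla q_i(\bar x)=0$. By (6), $\bar\lambda_i=0$ for $i\in I$, while $q_i(\bar x)=0$ for $i\in B\cup Z$. Thus $\bar\lambda\in\Lambda$, and its support is exactly $B$ by (6).

Put $\bar s_i=-q_i(\bar x)$. By (2),
$$s_i+D_i(e)=\bar s_i-\langle\nabla q_i(\bar x),e\rangle\to\bar s_i,\qquad i=1,\dots,m. \tag{9}$$
In particular, for $i\in I$ we have $\bar s_i>0$ and
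$$\bar s_i/s_i=1+D_i(e)/s_i+o(1)\to w_i .$$

Apply (4) with $(x^*,\lambda^*)=(\bar x,\bar\lambda)$. The first sum equals $|I|+\sum_{i\in I}D_i(e)/s_i+o(1)$. The ratio $\bar\lambda_i/\lambda_i$ tends to $1$ for $i\in B$ and vanishes for other $i$. This proves (8), and hence $w\in\Delta_\ell$.

For $h\in V$, equation (3) gives
$$\sum_{i\in I}\frac{\langle\nabla q_i(x(\beta)),h\rangle}{s_i}=0. \tag{10}$$
In the limit we obtain $\sum_{i\in I}w_i\langle\nabla q_i(\bar x),h\rangle/\bar s_i=0$. This is the optimality condition for $x^w$.

Next let $\lambda'\in\Lambda$ and $\mu=\lambda'-\bar\lambda$. Then $\sum_{i\in B}\mu_i\nabla q_i(\bar x)=0$, so the equality in (9) gives $\sum_{i\in B}\mu_i(s_i+D_i(e))=0$. Multiplying by $\beta$ and passing to the limit, we obtain $\sum_{i\in B}w_i\mu_i/\bar\lambda_i=0$. This is the optimality condition for $\lambda^w$.

Finally, (9) shows that $D_i(e)\to0$ for $i\in B\cup Z$. For $i\in I$, by (6), $D_i(e)\to0$ if and only if $w_i=1$. Since $\langle a_i,e\rangle\to0$ for all $i$, the last claim follows from Lemma 2.1. $\square$

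**Theorem 2.1.** *The weight set $W$ is a continuum contained in $\Delta_\ell$. The set of weak limit points of $(x(\beta),\lambda(\beta))$, $\beta\to\infty$, is*
$$\{(x^w,\lambda^w):w\in W\}.$$
*The trajectory $x(\beta)$ converges in norm if and only if $w_i=1$ for all $w\in W$ and $i\in I$. In that case its limit is the analytic center of $S$.*

*Proof.* In view of Proposition 2.2, it remains to show that $W$ is compact and connected. Consider the bounded continuous curve
$$\beta\mapsto\Big(x(\beta),\ \lambda(\beta),\ (s_i)_{i\in I},\ \big(D_i(x(\beta)-\hat x)/s_i\big)_{i\in B}\Big),\qquad\beta\ge1 .$$
Its first component lies in a separable closed subspace. With the weak topology on that component, the curve therefore lies in a compact metrizable space. Its limit set $\Gamma$ is a decreasing intersection of continua, and so is a continuum.

For $i\in B$ and $\bar x\in S$ we have $D_i(x-\hat x)=D_i(x-\bar x)$, because $\bar x-\hat x\in V$. Together with (9), this shows that the curve converges along a sequence if and only if the sequence is settled. If the limit is $(\bar x,\bar\lambda,\sigma,\omega)$, then
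$$w_i=-q_i(\bar x)/\sigma_i\quad(i\in I),\qquad w_i=1+\omega_i\quad(i\in B).$$
Here $\bar x$ belongs to the norm compact set $\{x^w:w\in\Delta_\ell\}$, on which the weak and norm topologies coincide. Hence $W$ is a continuous image of $\Gamma$. $\square$

**Corollary 2.2.** *The trajectory $x(\beta)$ converges in norm to the analytic center of $S$ in each of the following cases:*

(a) $\ell=0$;

(b) $I=\emptyset$;

(c) *the operator $Q_0+\sum_{i\in B\cup Z}Q_i$ has closed range.*

*In particular, this holds if $m=1$, if $\dim H<\infty$, if $Q_0$ is coercive, or if $Q_1,\dots,Q_m$ are all coercive.*

*Proof.* Cases (a) and (b) are immediate from Theorem 2.1. In case (c), let $V_0$ be the kernel of the operator. Along a settled sequence $D_i(e)\to0$ for $i\in\{0\}\cup B\cup Z$, so $\operatorname{dist}(e,V_0)\to0$. Since $V$ has finite codimension in $V_0$ and $e\to0$ weakly, also $\operatorname{dist}(e,V)\to0$. Taking for $h$ in (10) the projection of $e$ onto $V$, we get
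$$\sum_{i\in I}\frac{\langle\nabla q_i(\bar x),e\rangle+2D_i(e)}{s_i}\to0 .$$
Hence $w_i=1$ for $i\in I$.

If $m=1$, then (a) or (b) holds. In the other listed cases (a) or (c) holds. $\square$

**Remark.** The control problem treated in [5] has positive definite control weights in all constraints, so it is covered by Corollary 2.2.

Denote by $\Omega$ the set of weak limit points of $x(\beta)$, $\beta\to\infty$. By Theorem 2.1 it is a continuum in the norm topology.

**Corollary 2.3.** *If $m\ge2$, then $\Omega$ is homeomorphic to a continuum in $\mathbb R^{m-2}$. If $m\le2$, then $\lambda(\beta)$ converges.*

*Proof.* If $\ell=0$ or $I=\emptyset$, then $\Omega$ is a point. Otherwise $1\le|I|\le m-1$. Map $x\in\Omega$ to the class of $(q_i(x))_{i\in I}$ modulo constant vectors. This map is continuous, with values in a space of dimension at most $m-2$. It suffices to show that it is injective.

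Suppose that $q_i(x^{w'})=q_i(x^w)+c$ for all $i\in I$. The definition of $x^w$ gives $c\ge0$, and that of $x^{w'}$ gives $c\le0$. Thus $c=0$, and $x^{w'}=x^w$ by uniqueness of the maximizer.

Now let $m\le2$. Either $\ell=0$, and $W$ is a point, or $|B|\le1$. In the latter case $\Lambda$ is a bounded intersection of $\mathbb R_+^B$ with an affine subspace, and hence a point. $\square$

## 3. Trajectories with Prescribed Limit Sets

We now prove the converse of Theorem 2.1. The idea is to append variables whose elimination changes the weights of the logarithms by prescribed amounts. For constant weights this is achieved by Dirichlet distributions. We then let their parameters drift slowly with $\ln\beta$.

Let $A$ and $E$ be disjoint nonempty finite sets. Write $\Sigma_A$ for the simplex of probability vectors on $A$, and put $\Sigma=\Sigma_{A\cup E}$. For $\theta$ in the relative interior of $\Sigma$, let $\alpha(\theta)=\sum_{i\in A}\theta_i\in(0,1)$. Let $\Pi_\theta$ be the product of the Dirichlet distributions on $\Sigma_A$ and $\Sigma_E$ with parameters $(\theta_i)_{i\in A}$ and $(\theta_i)_{i\in E}$. Its density is proportional to $\prod\xi_i^{\theta_i-1}$, and a one-point simplex carries the unit mass. The map $\theta\mapsto\Pi_\theta$ is continuous in total variation.

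On $\mathbb R\times\Sigma_A\times\Sigma_E$ define, for a positive vector $\zeta$,
$$d\nu_\theta=e^{-\alpha(\theta)t}\,dt\,d\Pi_\theta(\xi),\qquad k_\zeta(t,\xi)=e^{-t}\sum_{i\in A}\zeta_i\xi_i+\sum_{i\in E}\zeta_i\xi_i .$$

**Lemma 3.1.** *We have*
$$\int\frac{d\nu_\theta}{k_\zeta}=\frac{\pi}{\sin\pi\alpha(\theta)}\prod_{i\in A\cup E}\zeta_i^{-\theta_i}. \tag{11}$$

*Proof.* For $p,q>0$, Euler's integral gives
$$\int_{\mathbb R}\frac{e^{-\alpha t}\,dt}{pe^{-t}+q}=\frac{\pi}{\sin\pi\alpha}\,p^{-\alpha}q^{-(1-\alpha)}.$$
Now apply on each of the two simplices the classical formula for Dirichlet averages [4], also known as Feynman's formula. It states that if $\xi$ has the Dirichlet distribution with parameters $\theta_i$, then the mean of $(\sum\zeta_i\xi_i)^{-\sum\theta_i}$ is $\prod\zeta_i^{-\theta_i}$. $\square$

**Proposition 3.1.** *Let $\Theta\subset\Sigma$ be a continuum. There exist a Hilbert space $Y$, a vector $g\in Y\setminus\{0\}$, bounded injective self-adjoint operators $C_i\ge0$ $(i\in A\cup E)$ with $\sum_{i\in E}C_i=\mathrm{Id}$, and a continuous curve $\theta:[0,\infty)\to\Sigma$ with limit set $\Theta$, which have the following property. For a positive vector $z$ put*
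$$K=\sum_iz_iC_i,\qquad p_i(z)=\frac{z_i\langle C_iK^{-1}g,K^{-1}g\rangle}{\langle K^{-1}g,g\rangle}.$$
*Let $z_i=e^\eta\zeta_i$ for $i\in A$ and $z_i=\zeta_i$ for $i\in E$. Then, for every $R\ge1$,*
$$p(z)-\theta(\eta)\to0,\qquad\eta\to\infty, \tag{12}$$
*uniformly in $\zeta\in[R^{-1},R]^{A\cup E}$.*

*Proof.* **Step 1: the curve.** Fix a point of $\Theta$. Since $\Theta$ is compact and connected, for each $n$ there is a finite chain in $\Theta$ that starts and ends at this point, has steps shorter than $1/n$, and is $1/n$-dense in $\Theta$. Joining these chains by segments, we obtain a curve $\gamma_0:[0,\infty)\to\Sigma$ with limit set $\Theta$. Move $\gamma_0(\sigma)$ toward the barycenter of $\Sigma$ by the fraction $1/(2+\sigma)$. This gives a curve $\gamma$ in the relative interior of $\Sigma$ with the same limit set.

Divide $[0,\infty)$ into consecutive intervals $J_0,J_1,\dots$ of lengths $L_0,L_1,\ldots\geq 1$, to be chosen below. Define $\theta$ on $J_n$ as the linear reparametrization of $\gamma|_{[n,n+1]}$. Put
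$$\varepsilon_n=\min_{0\le\sigma\le n+1}\min\{\alpha(\gamma(\sigma)),\,1-\alpha(\gamma(\sigma))\},\qquad G(\tau)=\exp\Big(-\int_0^\tau\alpha(\theta(\tau'))\,d\tau'\Big).$$
The numbers $\varepsilon_n\in(0,\frac12]$ are nonincreasing and do not depend on the lengths. We first require that $e^{-\varepsilon_nL_n}\le\varepsilon_{n+1}/2$ for all $n$. Summing over the intervals, we then obtain for $\eta\in J_n$
$$\frac1{G(\eta)}\int_\eta^\infty G(\tau)\,d\tau\le\frac1{\varepsilon_n}+\frac1{\varepsilon_{n+1}}+\sum_{j\ge1}2^{-j}\le\frac3{\varepsilon_{n+1}}. \tag{13}$$

**Step 2: the operators.** By (13), the measure
$$d\mu=G(\tau)\,d\Pi_{\theta(\tau)}(\xi)\,d\tau,\qquad\tau>0,$$
is finite. Let $Y=L^2(\mu)$ and $g\equiv1$. Let $C_i$ be multiplication by $e^{-\tau}\xi_i$ for $i\in A$, and by $\xi_i$ for $i\in E$. These operators are bounded, injective, and nonnegative, and $\sum_{i\in E}C_i=\mathrm{Id}$. The operator $K$ is multiplication by $k_\zeta(\tau-\eta,\xi)$.

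**Step 3: the choice of the lengths.** Let $\mu_\eta$ be the image of $\mu/G(\eta)$ under the shift $t=\tau-\eta$. We claim that the $L_n$ can be chosen so that
$$\delta(\eta):=\int\frac{d|\mu_\eta-\nu_{\theta(\eta)}|}{1+e^{-t}}\to0,\qquad\eta\to\infty. \tag{14}$$

For $n\ge1$ fix $T_n$ with $e^{-\varepsilon_{n+2}T_n}\le\varepsilon_{n+2}/n$, and require that $L_{n-1},L_n,L_{n+1}\ge T_n$. Let $\eta\in J_n$. Then $\eta+T_n\in J_n\cup J_{n+1}$. By (13), the $\mu_\eta$-measure of $\{t>T_n\}$ is at most
$$3e^{-\varepsilon_{n+1}T_n}/\varepsilon_{n+2}\le3/n.$$
For $-\eta<t<0$ we have
$$\frac{G(\eta+t)}{G(\eta)(1+e^{-t})}\le\exp\Big(-\int_{\eta+t}^\eta\big(1-\alpha(\theta(\tau))\big)\,d\tau\Big)\le e^{-\varepsilon_n|t|}.$$
So the part of $\mu_\eta$ on $\{t<-T_n\}$ contributes at most $1/n$ to (14). In the same way, the two tails of $\nu_{\theta(\eta)}$ together contribute at most $2/n$.

For $|t|\le T_n$, the points $\theta(\eta+t)$ and $\theta(\eta)$ are values of $\gamma$ at arguments in $[n-1,n+2]$ that differ by at most $T_n/\min(L_{n-1},L_n,L_{n+1})$. Both $\alpha(\gamma(\sigma))$ and $\Pi_{\gamma(\sigma)}$ are uniformly continuous on that interval. Hence the region $|t|\le T_n$ contributes at most $1/n$, provided these three lengths exceed a number depending only on $n$ and $\gamma$.

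Each $L_n$ has been subjected to finitely many lower bounds, none of which involves the other lengths. Thus all of them can be met. Then $\delta(\eta)\le7/n$ on $J_n$, which proves (14).

**Step 4: proof of (12).** Put $\kappa_i=-\zeta_i\,\partial(1/k_\zeta)/\partial\zeta_i$. Then
$$p_i(z)=\frac{\int\kappa_i\,d\mu_\eta}{\int k_\zeta^{-1}\,d\mu_\eta},\qquad 0\le\kappa_i\le\frac1{k_\zeta}\le\frac R{1+e^{-t}}.$$
Replacing $\mu_\eta$ by $\nu_{\theta(\eta)}$ changes the numerator and the denominator by at most $R\delta(\eta)$ each. After this replacement the denominator is at least $\pi/R$ by (11). Differentiating (11) shows that the new ratio is exactly $\theta_i(\eta)$. This proves (12). $\square$

**Theorem 3.1.** *Consider any problem (1) with $k\ge1$ constraints that satisfies strict complementarity. Let $I,B$ be its index sets and $S,\Lambda$ its optimal sets. Let $\ell\ge1$, and let $W\subset\Delta_\ell$ be any continuum. Then there is a problem of the form (1) on a larger Hilbert space, with $k+\ell$ constraints, whose optimal sets are $S\times\{0\}$ and $\Lambda\times\{0\}$, whose sets $I$ and $B$ are the same, and whose weight set is $W$. If $I\neq\emptyset$, the $\ell$ new constraints can be taken linear.*

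*Proof.* Put $A=\{0\}\cup B$. If $I\ne\emptyset$, put $E=I$ and $\chi=0$. If $I=\emptyset$, let $E=\{*\}$ consist of one new index and put $\chi=1$. Let $\Theta\subset\Sigma$ be the image of $W$ under the injective affine map
$$\theta_i=\frac{2(w_i-1)}{\ell}\quad(i\in N),\qquad\theta_0=1-\sum_{i\in N}\theta_i,$$
with $\theta_*=0$ when the index $*$ is present.

Take $Y$, $g$, and $C_i$ from Proposition 3.1. On $H\times Y^\ell$ define
$$\tilde q_i=q_i(x)+\frac12\sum_{r=1}^\ell\langle C_iy_r,y_r\rangle,\qquad i=0,\dots,k,$$
$$\tilde q_{k+r}=\frac\chi2\|y_r\|^2-\langle g,y_r\rangle,\qquad r=1,\dots,\ell.$$
The point $(x^\circ,\epsilon g,\dots,\epsilon g)$ is strictly feasible for small $\epsilon>0$. Feasibility implies $x\in P$. It also bounds the $y_r$: through the identity $\sum_{i\in I}C_i=\mathrm{Id}$ if $\chi=0$, and through the new constraints if $\chi=1$.

Since $C_0$ is injective, the optimal set is $S\times\{0\}$. The $y_r$-component of the equation for the multipliers reads $\lambda_{k+r}g=0$, so the set of multipliers is $\Lambda\times\{0\}$. Thus $I$ and $B$ are unchanged and $Z=\{k+1,\dots,k+\ell\}$.

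From now on $s_i$ and $\lambda_i$ refer to the new problem. By uniqueness and symmetry, all $y_r$ coincide on its central trajectory. Denote their common value by $y$, and the common slack of the new constraints by $s_*$. Put $z_0=\beta$, and $z_i=1/s_i$ for the other indices in $A\cup E$. The $y$-component of (3) is $Ky=g/s_*$. Consequently,
$$z_i\langle C_iy,y\rangle=p_i(z)\langle Ky,y\rangle,\qquad\langle Ky,y\rangle=1+\frac{\chi\|y\|^2}{2s_*}. \tag{15}$$

If $\chi=0$, put $\eta=\ln\beta$. By (6), relation (12) applies, and $\langle Ky,y\rangle=1$.

If $\chi=1$, put $\eta=\ln(\beta s_*)=-\ln\lambda_{k+1}(\beta)$. This tends to infinity by Theorem 2.1. Since $p(z)=p(s_*z)$, relation (12) applies again by (6). In particular $p_*(z)\to0$. As $C_*=\mathrm{Id}$, (15) gives $\langle Ky,y\rangle=(1-p_*/2)^{-1}\to1$.

In both cases $\eta$ depends continuously on $\beta$ and tends to infinity. Hence the limit set of $p(z)$, $\beta\to\infty$, is $\Theta$.

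Now take a settled sequence and apply (8) to the new problem. By (15), the variables $y_r$ contribute
$$\ell\,\langle Ky,y\rangle\sum_{i\in\{0\}\cup N}p_i(z)$$
to the first two terms of (8), and this quantity already tends to $\ell$. The contributions of the variable $x$ are nonnegative, so they tend to zero. Therefore (7) becomes
$$w_i=1+\frac\ell2\lim p_i(z),\qquad i\in N.$$
Every sequence tending to infinity has a settled subsequence, so the weight set is exactly $W$. $\square$

We can now classify the behavior of the trajectory by the number of constraints.

**Theorem 3.2.** *The following statements hold for problem (1).*

(a) *If $m=1$, then $x(\beta)$ converges in norm and $\lambda(\beta)$ converges.*

(b) *If $m=2$, then $x(\beta)$ converges weakly and $\lambda(\beta)$ converges. Convergence in norm can fail.*

(c) *If $m\ge3$, the sets $\Omega$ that occur are, up to homeomorphism, exactly the continua in $\mathbb R^{m-2}$. Each such continuum occurs even up to similarity.*

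(d) *For $m=3$, the multipliers $\lambda(\beta)$ can diverge while $x(\beta)$ converges in norm.*

*Proof.* The convergence statements in (a) and (b), and the embedding in (c), are Corollaries 2.2 and 2.3.

For the examples in (b) and (c), let $k=m-1$. Start from the problem with $q_0=0$ and $q_i=-x_i$ on the affine space $\{x\in\mathbb R^k:\sum x_i=1\}$. Here $I=\{1,\dots,k\}$ and $x^w=w/\sum w_i$. Apply Theorem 3.1 with $\ell=1$ and with $W$ contained in the face $\sum(w_i-1)=\frac12$ of $\Delta_1$. By Theorem 2.1, the resulting trajectory does not converge in norm. The face is a simplex of dimension $m-2$, so it contains a similar copy of any continuum in $\mathbb R^{m-2}$. On this face $w\mapsto x^w$ is a homothety.

For (d), start from the problem $-x\to\min$, $x^2-1\le0$, $x-1\le0$ on $\mathbb R$. Here $I=\emptyset$, $\Lambda=\{\lambda\ge0:2\lambda_1+\lambda_2=1\}$, and $\lambda_2^w=w_2/(w_1+w_2)$. Apply Theorem 3.1 with $\ell=1$ and $W=\Delta_1$. $\square$

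## 4. Examples

Let $Q\ge0$ be a bounded injective self-adjoint operator on a Hilbert space $U$, and let $a\in U\setminus\{0\}$. For $(u,v)\in U\times\mathbb R$ consider the problem
$$\tfrac12\langle Qu,u\rangle\to\min,\qquad\|u\|^2+v^2\le1,\quad v\ge0,\quad\langle a,u\rangle\ge0. \tag{16}$$
One may think of $u$ as a control and of $v$ as a parameter that draws on the same energy budget. The optimal set is $\{0\}\times[0,1]$, its analytic center is $(0,1/\sqrt3)$, and $\ell=1$. For $t>0$ put
$$M(t)=\langle(Q+t^{-1})^{-1}a,a\rangle=\max_{u\ne0}\frac{\langle a,u\rangle^2}{\langle Qu,u\rangle+\|u\|^2/t},\qquad\varphi(t)=\frac{tM'(t)}{M(t)}. \tag{17}$$
If $\mu_a$ is the spectral measure of $a$, then $\varphi(t)$ is the average of $1/(1+t\sigma)$ with respect to $d\mu_a(\sigma)/(\sigma+t^{-1})$. In particular $0<\varphi<1$. Recall that $M$ is *regularly varying with index $\rho$* if $M(ct)/M(t)\to c^\rho$ as $t\to\infty$, for each $c>0$ (see [2]).

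**Proposition 4.1.** *At $\beta=t(3+\varphi(t))$ the central point of (16) satisfies*
$$\|u\|^2=\frac{\varphi(t)}{3+\varphi(t)},\qquad v^2=\frac1{3+\varphi(t)}. \tag{18}$$
*The trajectory converges weakly if and only if $M$ is regularly varying. If the index is $\rho$, the weak limit is $(0,(3+\rho)^{-1/2})$, and $\|u\|^2\to\rho/(3+\rho)$.*

*Proof.* Let $s=1-\|u\|^2-v^2$ and $t=\beta s/2$. Equation (3) reads
$$\beta(Q+t^{-1})u=\frac a{\langle a,u\rangle},\qquad v^2=\frac s2 .$$
The first equation is equivalent to $u=(\beta M(t))^{-1/2}(Q+t^{-1})^{-1}a$, which gives $\|u\|^2=s\varphi(t)/2$. Hence $s=2/(3+\varphi(t))$. Conversely, for every $t>0$ these formulas define a solution of (3). This proves (18).

By Corollary 2.1, $u\to0$ weakly. So the trajectory converges weakly if and only if $\varphi$ has a limit at infinity. If $\varphi\to\rho$, integration gives $M(ct)/M(t)\to c^\rho$. Conversely, the functions $c\mapsto M(ct)/M(t)$ are concave. If they converge to $c^\rho$, then their derivatives at $c=1$, which equal $\varphi(t)$, converge to $\rho$. $\square$

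When $Q$ has no bounded inverse, divergence is typical in this family.

**Corollary 4.1.** *Suppose that $Q$ has no bounded inverse. Then $\Omega=\{0\}\times[\frac12,\frac1{\sqrt3}]$ for all $a$ in a dense $G_\delta$ subset of $U$.*

*Proof.* For each $n$ consider the set of $a\neq0$ such that $\varphi(t)<1/n$ for some $t>n$, and the set of $a\neq 0$ such that $\varphi(t)>1-1/n$ for some $t>n$. Both are open. By (18) and Baire's theorem, it suffices to show that both are dense.

Since $Q$ is injective, the nonzero vectors $a_0$ with spectral support in some $[c,\infty)$, $c>0$, are dense. They satisfy $\varphi(t)\le1/(1+ct)$, and so lie in the first set.

Now fix such an $a_0$ and $\epsilon>0$. For large $t$ choose a unit vector $h$ with spectral support in $[0,t^{-2}]$, and put $a=a_0+\epsilon h$. The part of $M(t)$ due to $a_0$ is at most $\|a_0\|^2/c$. The part due to $\epsilon h$ is at least $\epsilon^2t/2$, and on its support $1/(1+t\sigma)\ge t/(t+1)$. Thus $\varphi(t)>1-1/n$ when $t$ is large enough. $\square$

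**Example 1.** Let $U=L^2[0,1]$ and consider the singular LQ problem
$$\frac12\int_0^1y^2\,d\tau\to\min,\qquad y^{(n)}=u,\quad y(0)=\dots=y^{(n-1)}(0)=0,$$
$$\int_0^1u^2\,d\tau+v^2\le1,\qquad v\ge0,\qquad y(1)\ge0.$$
It has the form (16). Rescaling time in (17) by $T=t^{1/(2n)}$ gives $M(t)=T\psi(T)$, where
$$\psi(T)=\max\frac{y(T)^2}{\int_0^T\big(y^2+(y^{(n)})^2\big)\,d\tau}$$
and the maximum is over nonzero $y$ with zero initial data. The function $\psi$ is positive. It is nondecreasing, because $y$ can be shifted to the right and extended by zero. It is bounded, by the Sobolev inequality on $[T-1,T]$. Hence $M$ is regularly varying with index $1/(2n)$, and
$$v(\beta)\to\sqrt{\frac{2n}{6n+1}},\qquad\int_0^1u(\beta)^2\,d\tau\to\frac1{6n+1}.$$

For a single integrator $v\to\sqrt{2/7}$. In the limit the control still uses one seventh of the budget, although the only optimal control is $u=0$.

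Now restrict $u$ to any finite-dimensional subspace on which $y(1)$ does not vanish identically. By Corollary 2.2, the restricted trajectory converges to $(0,1/\sqrt3)$. Thus no such Galerkin approximation, however fine, reproduces the limit of the scalar variable $v$.

**Example 2.** Keep the three inequality constraints of Example 1, and take
$$\frac12\int_0^1\tau^2u^2\,d\tau\to\min,\qquad\dot y=\tau^{1/4}(2+\sin\ln\tau)^{1/2}\,u,\quad y(0)=0.$$
The coefficients are continuous on $[0,1]$. Here
$$M(t)=\int_0^1\frac{\tau^{1/2}(2+\sin\ln\tau)}{\tau^2+t^{-1}}\,d\tau .$$
Extending the integral to $(0,\infty)$ changes it by $O(1)$. Apply the formula
$$\int_0^\infty\frac{\tau^{z-1}\,d\tau}{\tau^2+t^{-1}}=\frac{\pi\,t^{1-z/2}}{2\sin(\pi z/2)}$$
with $z=\frac32$ and $z=\frac32+\mathrm i$. We obtain
$$M(t)=t^{1/4}\big(c_0+c_1\sin(\tfrac12\ln t+c_2)\big)+O(1),\qquad c_0>c_1>0.$$
The ratio $M(e^{2\pi}t)/M(t)$ has no limit. By Proposition 4.1, the central trajectory of this LQ problem does not converge weakly.

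Finally we show that in Example 1 the failure of norm convergence cannot be cured by changing the barrier. A *$\vartheta$-self-concordant barrier*, $\vartheta\ge1$, is a convex $C^3$ function $F$ on $\operatorname{int}P$ that tends to infinity at the boundary and satisfies
$$|D^3F(x)(h,h,h)|\le2\|h\|_x^3,\qquad|DF(x)h|\le\sqrt\vartheta\,\|h\|_x,$$
where $\|h\|_x^2=D^2F(x)(h,h)$. We use three standard facts [12, Chapter 2]. They concern restrictions to lines and therefore hold in a Hilbert space.

(i) $DF(x)(x'-x)\le\vartheta$ for $x\in\operatorname{int}P$ and $x'\in P$.

(ii) If $\|h\|_x\le1$, then $x+h\in P$.

(iii) If $\phi$ is self-concordant on an interval containing $[0,t]$ and $r^2=\phi''(0)$, $r\geq 0$, then $\phi'(t)-\phi'(0)\ge r^2t/(1+rt)$.

Put $f=\beta q_0+F$. As in [5], call $x\in\operatorname{int}P$ *close to the trajectory at $\beta$* if
$$|Df(x)h|\le\tfrac13D^2f(x)(h,h)^{1/2}\quad\text{for all }h.$$
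The exact minimizer of $f$ is such a point.

**Theorem 4.1.** *Suppose that $M$ is regularly varying with index $\rho>0$, as in Example 1. Let $F$ be any $\vartheta$-self-concordant barrier for the feasible set of (16), and let $(u_\beta,v_\beta)$ be close to its trajectory at $\beta$. Then*
$$\liminf_{\beta\to\infty}\|u_\beta\|^2\ge(405\,\vartheta^3)^{-1/\rho}.$$
*In particular, the distance from these points to the optimal set stays bounded away from zero as $\beta\to\infty$.*

*Proof.* Let $x_c=(u_c,v_c)$ minimize $f$; it exists by weak compactness. By (i) with $x'=0$, we have $\beta\langle Qu_c,u_c\rangle\le\vartheta$.

By (17) there is $u'$ with
$$\beta\langle Qu',u'\rangle+\|u'\|^2=1,\qquad\langle a,u'\rangle=(M(\beta)/\beta)^{1/2}.$$
The point $x'=(u',0)$ is feasible. Put $\phi(t)=F(x_c+t(x'-x_c))$ and $r=\|x'-x_c\|_{x_c}$. By convexity of $q_0$,
$$\phi'(0)=-\beta Dq_0(x_c)(x'-x_c)\ge-\beta q_0(x')\ge-1.$$
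By (i), $\phi'(\frac12)\le2\vartheta$. Hence (iii) gives $r-2\le r^2/(2+r)\le2\vartheta+1$. By (ii), the point $x_c-(x'-x_c)/(2\vartheta+3)$ is feasible. Therefore
$$\langle a,u'\rangle\le(2\vartheta+4)\langle a,u_c\rangle. \tag{19}$$

Now let $x=(u_\beta,v_\beta)$ and $d^2=D^2f(x)(x_c-x,x_c-x)$, $d\geq0$. Applying (iii) to $f$ on the segment from $x$ to $x_c$, we get $d^2/(1+d)\le d/3$, so $d\le\frac12$. Consequently
$$\beta\langle Qu_\beta,u_\beta\rangle\le(\sqrt\vartheta+\tfrac12)^2\le4\vartheta.$$
Also $x-2(x_c-x)\in P$ by (ii), so $\langle a,u_c\rangle\le\frac32\langle a,u_\beta\rangle$. With (19) this gives $\langle a,u'\rangle\le9\vartheta\langle a,u_\beta\rangle$.

Using (17) at $t=\epsilon\beta$, we obtain for every $\epsilon>0$
$$M(\beta)\le81\vartheta^2\beta\langle a,u_\beta\rangle^2\le81\vartheta^2M(\epsilon\beta)\Big(4\vartheta+\frac{\|u_\beta\|^2}{\epsilon}\Big).$$
Take $\epsilon=(405\vartheta^3)^{-1/\rho}$. Then $M(\beta)/M(\epsilon\beta)\to405\vartheta^3$, and hence $\liminf\|u_\beta\|^2\ge\vartheta\epsilon\ge\epsilon$. $\square$

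**Remark.** The proof is unchanged if the variable $v$ and the constraint $v\ge0$ are deleted. So the same obstruction occurs on a half-ball, that is, with two constraints.

## 5. Concluding Remarks

For bounded, strictly feasible problems of the form (1), we have shown that the weight sets are exactly the continua in $\Delta_\ell$, and that they determine the primal and dual limit sets. The complexity estimates of [5] concern the value of the cost and are not affected. The central points themselves converge in norm under strict complementarity and in regular LQ problems. In singular LQ problems they can fail to converge even weakly.

The classical Tikhonov argument restores norm convergence. Add to $f_\beta$ a term $\omega(\beta)\|x\|^2$, where $\omega\to\infty$ and $\omega/\beta\to0$. If $x^*$ is the solution of least norm, the new minimizer $x$ satisfies
$$\beta\big(q_0(x)-q_0(x^*)\big)+\omega\big(\|x\|^2-\|x^*\|^2\big)\le m.$$
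Its weak limit points are therefore optimal, and $\limsup\|x\|\le\|x^*\|$. Hence $x\to x^*$ in norm. The function $\omega$ may grow arbitrarily slowly, but Theorem 4.1 shows that in general no fixed self-concordant barrier can replace it.
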